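# AN OPTIMAL SHRINKING PROJECTION ALGORITHM FOR SMOOTH VARIATIONAL INEQUALITIES UNDER THE MINTY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in Hilbert spaces whose operator is Lipschitz continuous and admits a Minty solution, without assuming monotonicity. When the derivative is also Lipschitz continuous, a subgradient extragradient algorithm with delayed shrinking projections finds a point with restricted gap at most $\varepsilon$ using $O(\varepsilon^{-3/2})$ operator evaluations. This improves the known dimension-free bound $O(\varepsilon^{-2})$. The algorithm evaluates no derivative, needs no smoothness constant and converges strongly. For unconstrained problems in infinite dimensions, it is optimal among all randomized methods, up to a constant factor, for every concave modulus of continuity of the derivative. For deterministic methods, the exponent $3/2$ is already forced by quadratic operators, by saddle operators, and by affine operators on sets accessed through projections.

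2020 *Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C60.

*Key words and phrases.* Variational inequality, Minty condition, subgradient extragradient method, shrinking projection method, oracle complexity.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M:\mathcal H\to\mathcal H$. We consider the problem

$$\text{(VIP)}\qquad\text{find }x^*\in\mathcal C\text{ such that }\langle Mx^*,x-x^*\rangle\ge0,\quad\forall x\in\mathcal C .$$

Two standard tools for it are the extragradient method of Korpelevich [9] and the subgradient extragradient method (SEGM) of Censor, Gibali and Reich [4]. Tan and Cho [19] combined the SEGM with the shrinking projection of Takahashi, Takeuchi and Kubota [18] and proved strong convergence for pseudomonotone operators. To gain speed they added inertia, non-monotonic step sizes and a ratio $\beta$ between the two step sizes. They gave no rate, and inertia brought no benefit in their experiment.

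The central estimate of [19] uses pseudomonotonicity only to obtain a *Minty solution*, that is, a point of

$$\mathcal S:=\{p\in\mathcal C:\langle Mx,x-p\rangle\ge0,\ \forall x\in\mathcal C\}.$$

We therefore ask how fast a projection algorithm can be when only $\mathcal S\ne\emptyset$ is known.

For Lipschitz operators with $\mathcal S\neq\emptyset$, extragradient methods reach accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations [6, 7]. With constant steps, this order for the residual persists even on bilinear problems [8]. The known improvements need more structure or more information. Anchoring gives $O(\varepsilon^{-1})$ for monotone operators [21], and two non-monotonic step sizes nearly match this on unconstrained biaffine problems [20]. Under the Minty condition, Lin and Jordan [12] obtain $O(\varepsilon^{-1})$ iterations when $M'$ is Lipschitz continuous, but each iteration uses the whole derivative. With a fixed error in the derivative, the guarantee returns to $O(\varepsilon^{-2})$ [1]. We know of no earlier dimension-free bound below $\varepsilon^{-2}$ for this class that uses only values of $M$.

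This paper finds the optimal order. Suppose that $M$ is $L$-Lipschitz, $M'$ is $H$-Lipschitz, and the starting point is within distance $R$ of $\mathcal S$. For $\mathcal C=\mathcal H$ of infinite dimension and small $\varepsilon$, the worst-case number of evaluations needed to find $x$ with $\|Mx\|\le\varepsilon$ is

$$\Theta\big(L\sqrt H\,R^2\,\varepsilon^{-3/2}\big),$$

with or without randomization. We also treat general moduli of continuity of $M'$ and general feasible sets, where accuracy is measured by a restricted gap.

The upper bound comes from delaying the shrinking projection of [19]. We repeat the SEGM step and average the iterates until the nonlinearity of the problem becomes visible. If the iterates stay close together for long, their average is almost a solution. If they travel a distance $D$, a single cut turns this into progress of order $D^2$. Related uses of higher smoothness, averaging and restarts are known in nonconvex minimization [2, 10, 13], where the objective function measures progress. Here there is no objective function, and the shrinking projection takes over its role.

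Section 2 fixes the accuracy measure and the oracle model. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds by four examples, and Section 5 concludes.

## 2. Preliminaries

We write $P_{\mathcal C}$ for the metric projection, $N_{\mathcal C}$ for the normal cone and $\mathrm{VI}(\mathcal C,M)$ for the solution set of (VIP). We shall use

$$\langle x-P_{\mathcal C}x,\,y-P_{\mathcal C}x\rangle\le0,\qquad\|y-P_{\mathcal C}x\|^2\le\|y-x\|^2-\|P_{\mathcal C}x-x\|^2,\quad\forall y\in\mathcal C.\tag{2.1}$$

The set $\mathcal S$ is closed and convex. For continuous $M$ one has $\mathcal S\subset\mathrm{VI}(\mathcal C,M)$, with equality if $M$ is pseudomonotone.

For $\rho>0$ and $x\in\mathcal C$, the normalized *restricted gap* is

$$\operatorname{res}_\rho(x):=\frac1\rho\sup\{\langle Mx,x-z\rangle:z\in\mathcal C,\ \|z-x\|\le\rho\}.$$

It vanishes exactly at solutions, and it equals $\|Mx\|$ when $\mathcal C=\mathcal H$. If $\rho\ge\operatorname{diam}\mathcal C$, then $\rho\operatorname{res}_\rho$ is the usual gap function. Convexity of $\mathcal C$ gives

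$$\langle Mx,x-z\rangle\le\operatorname{res}_\rho(x)\max\{\rho,\|x-z\|\},\quad\forall z\in\mathcal C.\tag{2.2}$$

In particular, $\operatorname{res}_\rho(x)$ is nonincreasing in $\rho$.

A *call* at $x\in\mathcal H$ returns $Mx$ and $P_{\mathcal C}x$. A *deterministic method* chooses each query, and its output $\hat x$, as an arbitrary function of the earlier answers. A *randomized method* uses measurable functions of these answers and of an independent random seed. A method may know all constants of the problem class.

The next two lemmas are needed only in Section 4. The first is the classical resisting oracle argument [3, 14].

**Lemma 2.1.** *Let $\{0\}=E_0\subset E_1\subset\dots\subset E_N=E$ be Euclidean spaces. Let $(\mathcal C,M)$ be a problem on $E$ with $M(E_k)\subset E_{k+1}$ and $P_{\mathcal C}(E_k)\subset E_k$ for $k<N$. For a linear isometry $V:E\to\ell^2$, put $M_V=VMV^*$, and put $\mathcal C_V=\ell^2$ if $\mathcal C=E$ and $\mathcal C_V=V\mathcal C$ otherwise. For each deterministic method making $n<N$ calls, there is a $V$ such that its output on $(\mathcal C_V,M_V)$ satisfies $V^*\hat x\in E_n$.*

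*Proof.* After the $k$-th query $x^k$, define $V$ on $E_k\ominus E_{k-1}$ with range orthogonal to $VE_{k-1}$ and to $x^1,\dots,x^k$. After the output, define the rest of $V$ with range orthogonal to $VE_n$, to all queries and to $\hat x$. Then $V^*x^k\in E_{k-1}$. Since $P_{V\mathcal C}=VP_{\mathcal C}V^*$, the $k$-th answer depends only on $V|_{E_k}$. The construction is therefore consistent, and $V^*\hat x\in E_n$. □

This embedding preserves Minty solutions, restricted gaps and bounds on derivatives. If the $E_k$ are products of two factors, the construction can be carried out in each factor of $\ell^2\times\ell^2$ separately.

**Lemma 2.2.** *Let $U$ be a Haar distributed orthogonal matrix of order $d$, and let $v_0\in\mathbb R^d$ be a fixed unit vector. Starting from the list $(v_0)$, perform a fixed finite sequence of operations of the following types:*

(a) *append a unit vector orthogonal to the list, chosen measurably from the list and a seed independent of $U$;*

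(b) *append $Uv$, where $v$ is a member whose image has not yet been appended.*

*Then, whatever choices are made in* (a), *the Gram matrix of the list tends to the identity in probability as $d\to\infty$.*

*Proof.* We use induction, and only (b) needs attention. Let $P$ project onto the span of the members whose images have been appended. The induction hypothesis gives $\|Pv\|\to0$ in probability. Condition on the seed and the list. By invariance of Haar measure, $U(I-P)v$ is uniform on a centered sphere of radius at most one in a subspace of dimension $d-O(1)$. Its inner product with each member thus has second moment $O(1/d)$. Since $Uv=UPv+U(I-P)v$, the claim follows. □

## 3. Main results

We use the following conditions, in which $x_0$ is the starting point.

- (C1) $\mathcal C$ is nonempty, closed and convex, $\mathcal S\ne\emptyset$, and $\operatorname{dist}(x_0,\mathcal S)\le R$.
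- (C2) $M$ is $L$-Lipschitz continuous on $\mathcal H$.
- (C3) $M$ is Fréchet differentiable and $\|M'(x)-M'(y)\|\le\omega(\|x-y\|)$. Here $\omega:[0,\infty)\to[0,2L]$ is continuous, concave and nondecreasing, with $\omega(0)=0$.

By (C2), the bound $\omega\le2L$ is no restriction. Define

$$\delta(\varepsilon):=\sup\{t\ge0:t\,\omega(t)\le\varepsilon\}\in[\varepsilon/(2L),\infty].$$

On a ball of this radius, $M$ is affine up to an error $\varepsilon$.

---

**Algorithm 3.1** The SEGM with delayed shrinking projections

**Initialization:** Take $\theta\ge0$, $\theta_n\in[-\theta,\theta]$, $\rho>0$, $\mu\in(0,1)$, $\beta\in(1/(2-\mu),1/\mu)$ and $\lambda=\lambda_0>0$. Set $x_1=x_0$, $\mathcal C_1=\mathcal H$ and $n=1$.

**Step 1.** Start round $n$ with $w_0=u_n=x_n+\theta_n(x_n-x_{n-1})$ and $k=1$.

**Step 2.** Compute $y_k=P_{\mathcal C}(w_{k-1}-\beta\lambda Mw_{k-1})$. Halve $\lambda$ and recompute $y_k$ until

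$$\lambda\|Mw_{k-1}-My_k\|\le\mu\|w_{k-1}-y_k\|.\tag{3.1}$$

Put $\lambda_k=\lambda$ and $\mathcal T_k=\{x:\langle w_{k-1}-\beta\lambda_kMw_{k-1}-y_k,x-y_k\rangle\le0\}$. Compute

$$w_k=P_{\mathcal T_k}(w_{k-1}-\lambda_kMy_k),\qquad\nu_k=\frac{w_{k-1}-w_k}{\lambda_k}-My_k.$$

**Step 3.** With $j$ ranging over $1,\dots,k$, compute

$$\Lambda_k=\sum_j\lambda_j,\qquad\bar y_k=\sum_j\frac{\lambda_j}{\Lambda_k}y_j,\qquad s_k=\max_j\|w_j-u_n\|,\qquad a_k=\frac{s_k}{\Lambda_k},$$

$$b_k=\Big\|M\bar y_k-\sum_j\frac{\lambda_j}{\Lambda_k}My_j\Big\|+\frac1\rho\sum_j\frac{\lambda_j}{\Lambda_k}\langle\nu_j,y_j-\bar y_k\rangle.$$

Report $\bar y_k$ with the certificate $a_k+b_k$. If $b_k<a_k$ and $k\le k_1+\dots+k_{n-1}$, increase $k$ by one and return to Step 2. Otherwise set $k_n=k$ and $D_n=s_k$.

**Step 4.** Choose $z_n\in\{w_1,\dots,w_{k_n}\}$ with $\|z_n-u_n\|=D_n$, and compute

$$\mathcal C_{n+1}=\{p\in\mathcal C_n:\|z_n-p\|\le\|u_n-p\|\},\qquad x_{n+1}=P_{\mathcal C_{n+1}}(x_0).$$

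Increase $n$ by one and return to Step 1, keeping the current $\lambda$.

---

One pass through Steps 2 and 3 is called an *iteration*. It uses three evaluations of $M$ and one projection onto $\mathcal C$, and each halving adds one of each.

Enlarging $L$ if necessary, we assume in this section that $\lambda_0L\ge1$. A halving requires $\lambda>\mu/L$. Hence there are at most $\log_2(2\lambda_0L/\mu)$ halvings in the whole run, and

$$\lambda_k\ge\mu/(2L).\tag{3.2}$$

Every round is finite by the test in Step 3. The range of $\beta$, which is that of [19], is equivalent to

$$q:=|1-1/\beta|+\mu<1.$$

The first lemma puts the basic estimate of [19] in the relative error form of Solodov and Svaiter [16].

**Lemma 3.1.** *In every iteration, $\nu_k\in N_{\mathcal C}(y_k)$ and $\|w_k-y_k\|\le q\|w_{k-1}-y_k\|$. Moreover, for all $p\in\mathcal H$,*

$$\|w_k-p\|^2\le\|w_{k-1}-p\|^2-2\lambda_k\langle My_k+\nu_k,y_k-p\rangle-(1-q^2)\|w_{k-1}-y_k\|^2.\tag{3.3}$$

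*Proof.* Projection onto $\mathcal T_k$ subtracts a nonnegative multiple of $w_{k-1}-\beta\lambda_kMw_{k-1}-y_k$. This vector lies in $N_{\mathcal C}(y_k)$, so $\nu_k$ does too.

Put $g=w_{k-1}-y_k$ and $h=w_k-y_k$. Since $y_k\in\mathcal T_k$, (2.1) gives $\|h\|^2\le\langle g-\lambda_kMy_k,h\rangle$. Since $w_k\in\mathcal T_k$, we have $0\le\langle\lambda_kMw_{k-1}-g/\beta,h\rangle$. Adding these and using (3.1),

$$\|h\|^2\le(1-1/\beta)\langle g,h\rangle+\lambda_k\langle Mw_{k-1}-My_k,h\rangle\le q\|g\|\|h\|.$$

Now (3.3) follows from the identity

$$\|w_k-p\|^2-\|w_{k-1}-p\|^2=\|h\|^2-\|g\|^2+2\langle w_k-w_{k-1},y_k-p\rangle.\qquad\square$$

**Lemma 3.2.** *In every iteration, $\operatorname{res}_\rho(\bar y_k)\le a_k+b_k$. If* (C2) *and* (C3) *hold, then, with $\kappa=1+2/(1-q)$ and $t=2\kappa s_k$,*

$$b_k\le t\,\omega(t)+\frac{2Lt^2}{\mu\rho}.\tag{3.4}$$

*The last term can be omitted when $\mathcal C=\mathcal H$.*

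*Proof.* Write $\alpha_j=\lambda_j/\Lambda_k$ and $\bar\nu=\sum_j\alpha_j\nu_j$. Telescoping gives $\sum_j\alpha_jMy_j+\bar\nu=(u_n-w_k)/\Lambda_k$, so

$$\|M\bar y_k+\bar\nu\|\le a_k+\Big\|M\bar y_k-\sum_j\alpha_jMy_j\Big\|.$$

For $z\in\mathcal C$ we have $\langle\nu_j,z-y_j\rangle\le0$, and therefore

$$\langle M\bar y_k,\bar y_k-z\rangle\le\|M\bar y_k+\bar\nu\|\,\|\bar y_k-z\|+\sum_j\alpha_j\langle\nu_j,y_j-\bar y_k\rangle.$$

This proves the first claim.

By Lemma 3.1, $(1-q)\|w_{j-1}-y_j\|\le\|w_{j-1}-w_j\|\le2s_k$. Thus all the $y_j$, and also $\bar y_k$, lie within $\kappa s_k$ of $u_n$. In particular, $\|y_j-\bar y_k\|\le t$. By (C3),

$$\|My_j-M\bar y_k-M'(\bar y_k)(y_j-\bar y_k)\|\le t\,\omega(t).$$

The linear terms cancel on averaging, so the first part of $b_k$ is at most $t\omega(t)$.

If $\mathcal C=\mathcal H$, then every $\nu_j$ is zero. In general, summing (3.3) with $p=\bar y_k$ and using (3.2) gives

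$$\sum_j\alpha_j\langle My_j+\nu_j,y_j-\bar y_k\rangle\le\frac{\|u_n-\bar y_k\|^2}{2\Lambda_k}\le\frac{Lt^2}{4\mu}.$$

We also have

$$\Big|\sum_j\alpha_j\langle My_j,y_j-\bar y_k\rangle\Big|=\Big|\sum_j\alpha_j\langle My_j-M\bar y_k,y_j-\bar y_k\rangle\Big|\le Lt^2.$$

These two estimates yield (3.4). □

The Cauchy argument in the next proof is familiar for shrinking projections; compare [17] for non-monotone problems.

**Theorem 3.3.** *Assume* (C1) *and* (C2). *Then Algorithm 3.1 is well defined and*

$$\sum_{n\ge1}D_n^2\le\bar R^2,\qquad\bar R:=2(1+\theta)R.\tag{3.5}$$

*The sequence $\{x_n\}$ and the reported points converge in norm to the same $x^*\in\mathrm{VI}(\mathcal C,M)$. If $M$ is pseudomonotone, then $x^*=P_{\mathrm{VI}(\mathcal C,M)}(x_0)$.*

*Proof.* For $p\in\mathcal S$ we have $\langle My_k+\nu_k,y_k-p\rangle\ge0$. Hence (3.3) gives $\|z_n-p\|\le\|u_n-p\|$, and each closed convex set $\mathcal C_n$ contains $\mathcal S$. Consequently $\|x_n-x_0\|\le\operatorname{dist}(x_0,\mathcal S)$. For $l\ge n$ we have $x_l\in\mathcal C_n$, so (2.1) gives

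$$\|x_l-x_n\|^2\le\|x_l-x_0\|^2-\|x_n-x_0\|^2.$$

Thus $\{x_n\}$ is Cauchy, with some limit $x^*$, and $\sum_n\|x_{n+1}-x_n\|^2\le R^2$. Since $x_{n+1}\in\mathcal C_{n+1}$,

$$D_n\le2\|u_n-x_{n+1}\|\le2\|x_{n+1}-x_n\|+2\theta\|x_n-x_{n-1}\|,$$

and (3.5) follows.

The points $y_k$ and $\bar y_k$ of round $n$ lie within $\kappa D_n$ of $u_n$, so they tend to $x^*$. The step size is eventually a constant $\lambda>0$. Passing to the limit in the formula for $y_1$ gives $x^*=P_{\mathcal C}(x^*-\beta\lambda Mx^*)$, so $x^*$ solves (VIP). In the pseudomonotone case, $x^*\in\mathcal S$ and $\|x^*-x_0\|\le\operatorname{dist}(x_0,\mathcal S)$, which identifies $x^*$. □

**Theorem 3.4.** *Assume* (C1)–(C3), *$\lambda_0L\ge1$ and $0<\varepsilon\le L\min\{R,\rho\}$. Put*

$$\Delta=\begin{cases}\min\{R,\delta(\varepsilon)\},&\mathcal C=\mathcal H,\\ \min\{R,\delta(\varepsilon),\sqrt{\varepsilon\rho/L}\},&\text{otherwise}.\end{cases}$$

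*There is a constant $K_0$, depending only on $\mu,\beta,\theta$, such that one of the first*

$$K_0\,\frac{LR^2}{\varepsilon\Delta}$$

*iterations of Algorithm 3.1 satisfies $\operatorname{res}_\rho(\bar y_k)\le a_k+b_k\le\varepsilon$.*

*Proof.* Suppose that $a_k+b_k>\varepsilon$ in each of the first $N$ iterations, counted over all rounds. If such an iteration belongs to round $n$ and has $b_k<a_k$, then $a_k>\varepsilon/2$. By (3.2) and (3.5),

$$k\le\frac{4LD_n}{\mu\varepsilon}\le\frac{4L\bar R}{\mu\varepsilon}.\tag{3.6}$$

This bounds the contribution of a round that is unfinished after $N$ iterations.

If a completed round ends with $b_k<a_k$, then $k_n>k_1+\dots+k_{n-1}$. By (3.6), all rounds up to and including the last one of this kind contain at most $8L\bar R/(\mu\varepsilon)$ iterations in total.

Each remaining completed round ends with $b_k\ge a_k$, and hence with $b_k>\varepsilon/2$. If $t=2\kappa D_n$ were at most $\mu\Delta/4$, then (3.4) would give $b_k\le\varepsilon/4+\varepsilon/8$. Therefore

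$$D_n\ge c_1\Delta\ge\frac{c_1\varepsilon}{2L},\qquad c_1:=\frac{\mu}{8\kappa}.$$

Applying (3.6) to the preceding iteration of the round, if there is one, we obtain

$$k_n\le1+\frac{4LD_n}{\mu\varepsilon}\le\Big(\frac2{c_1}+\frac4\mu\Big)\frac{LD_n}{\varepsilon}\le\Big(\frac2{c_1}+\frac4\mu\Big)\frac{LD_n^2}{c_1\varepsilon\Delta}.$$

Summing and using (3.5) gives

$$N\le\frac{12L\bar R}{\mu\varepsilon}+\Big(\frac2{c_1}+\frac4\mu\Big)\frac{L\bar R^2}{c_1\varepsilon\Delta}.$$

Since $\Delta\le R$ and $LR/\varepsilon\ge1$, the theorem follows. □

**Remark 3.5.**

(1) If $M'$ is $H$-Lipschitz, then $\delta(\varepsilon)\ge\sqrt{\varepsilon/H}$, and the bound becomes

$$O\Big(\frac{LR}{\varepsilon}+\frac{LR^2\sqrt{H+L/\rho}}{\varepsilon^{3/2}}\Big).$$

The term $L/\rho$ is absent when $\mathcal C=\mathcal H$. If $M'$ is $\alpha$-Hölder continuous, the order in $\varepsilon$ is $\varepsilon^{-(2+\alpha)/(1+\alpha)}$. Without (C3), the first part of $b_k$ is at most $Lt$, and the same proof gives the classical $O(L^2R^2\varepsilon^{-2})$. The algorithm uses none of $L,R,\omega,\varepsilon$.

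(2) Step 4 is a quadratic program that makes no call, and its arithmetic cost is not counted. For $\theta=0$ it can be replaced by $x_{n+1}=(x_n+z_n)/2$, an interpolation of the kind studied in [15]. Then $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-D_n^2/4$ for $p\in\mathcal S$. Hence (3.5) and Theorem 3.4 remain valid, with only a bounded number of stored vectors. We do not claim strong convergence for this variant.

## 4. Worst-case examples

In this section $\mathcal H=\ell^2$, $x_0=0$, and $c>0$ is a sufficiently small absolute constant. We state the lower bounds first and then construct the examples.

**Theorem 4.1.** *Let $L,R>0$, let $\omega$ be as in* (C3), *and let $0<\varepsilon\le cLR$. Consider a randomized method that makes at most*

$$\frac{c\,LR^2}{\varepsilon\min\{R,\delta(\varepsilon)\}}$$

*calls. There is a problem with $\mathcal C=\mathcal H$ satisfying* (C1)–(C3) *on which $\|M\hat x\|>\varepsilon$ with probability at least $1/2$.*

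**Theorem 4.2.** *Let $L,H,R,\varepsilon>0$, and consider a deterministic method.*

(i) *Suppose that $\varepsilon\le c\min\{HR^2,L^2/H\}$ and that the method makes at most $cL\sqrt HR^2\varepsilon^{-3/2}$ calls. Then $\|M\hat x\|>\varepsilon$ on some unconstrained problem satisfying* (C1), *where $M$ is a polynomial of degree two with $\|M'(0)\|\le L$ and $\|M''\|\le H$.*

(ii) *Under the same assumptions, $\|M\hat x\|>\varepsilon$ on some unconstrained problem on $\ell^2\times\ell^2$ satisfying* (C1) *and* (C2), *where $M'$ is $H$-Lipschitz and $M=(\nabla_\xi f,-\nabla_\eta f)$ for a function $f(\xi,\eta)$ concave in $\eta$.*

(iii) *Suppose that $\varepsilon\le cLR$, that $\varepsilon/L\le\rho\le R$, and that the method makes at most $cL^{3/2}R^2\rho^{-1/2}\varepsilon^{-3/2}$ calls. Then there is a problem satisfying* (C1) *and* (C2), *with $M$ affine and $\operatorname{diam}\mathcal C\le R/c$, on which $\hat x\notin\mathcal C$ or $\operatorname{res}_\rho(\hat x)>\varepsilon$.*

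Each example depends on an integer $m\ge1$. Let $K\ge3000$ be an absolute constant large enough for all the bounds below. We rescale a problem by

$$\widetilde M(x)=\frac{L\sigma}{K}M(x/\sigma),\qquad\widetilde{\mathcal C}=\sigma\mathcal C,\qquad\sigma=\frac{K^2\varepsilon\sqrt m}{L}.\tag{4.1}$$

This multiplies lengths, including the gap radius, by $\sigma$. It turns a Lipschitz constant $K$ into $L$, and a restricted gap greater than $1/(K\sqrt m)$ into one greater than $\varepsilon$.

The use of long linear chains between nonlinear terms follows [11]. The simulation of a randomized method by Krylov sequences follows [5].

**Example 4.3 (a random operator).** Let $n=Tm$ with an integer $T\ge1$, and put $r=1-1/(100n)$ and $B=300n^{3/2}$. Take $U$ and $v_0$ as in Lemma 2.2, and let $v_j=U^jv_0$. For $0\le i<T$ define

$$f_i=\frac1m\sum_{j=2im+1}^{(2i+1)m}v_j,\qquad f_i'=\frac1m\sum_{j=(2i+1)m+1}^{(2i+2)m}v_j.$$

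Fix a smooth $\varphi:\mathbb R^2\to[0,0.1]$ with bounded first and second derivatives such that

- $\varphi(s,t)=0$ if $s\ge0.9$ or $t\le0.1$;
- $\varphi(s,t)=0.1$ if $s\le0.8$ and $t\ge0.2$.

With $\Pi(x)=x/\sqrt{1+\|x\|^2/B^2}$, define on $\mathbb R^d$

$$Mx=x-rUx-v_0-G(x),\qquad G(x)=\sum_{i<T}\varphi\big(\langle f_i,x\rangle,\langle f_i',\Pi(x)\rangle\big)f_i.$$

We regard $M$ as an operator on $\ell^2$ by first projecting onto $\mathbb R^d$, and we project queries in the same way. Below, $o(1)$ means convergence to zero in probability as $d\to\infty$, with $m$ and $n$ fixed.

*Regularity and the Minty condition.* Put $p=(I-rU)^{-1}v_0=\sum_{j\ge0}r^jv_j$. Note that $r^j\ge0.98$ for $j\le2n$, and that $\sum_jr^{2j}<100n$. By Lemma 2.2 and the geometric decay of the series, the following event $\mathcal G$ has probability tending to one:

$$\|\mathrm{Gram}(v_0,\dots,v_{2n})\|\le4,\qquad\|p\|\le10\sqrt n,\qquad\langle f_i,p\rangle\ge0.9\quad(i<T).$$

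On $\mathcal G$, every nonzero term of $G(x)$ has $\langle f_i,x-p\rangle<0$. Since $I-rU$ is monotone, $p$ is a Minty solution.

On $\mathcal G$, the maps $Fx=(\langle f_i,x\rangle)_i$ and $F_1x=(\langle f'_i,x\rangle)_i$ have norm at most $2/\sqrt m$. We have $G(x)=F^*\Phi(Fx,F_1\Pi(x))$, where $\Phi$ applies $\varphi$ coordinatewise. The first two derivatives of $\Phi$ are bounded independently of $T$. Moreover, $\|\Pi'\|\le1$ and $\|\Pi''\|=O(1/B)$. The chain rule gives $\|G'\|=O(1/m)$ and $\|G''\|=O(m^{-3/2})$. Thus $M$ is $K$-Lipschitz and

$$\|M'(x)-M'(y)\|\le\frac Km\min\Big\{1,\frac{\|x-y\|}{\sqrt m}\Big\}.\tag{4.2}$$

We also have $\|G(x)\|\le\sqrt n$.

*What a method can learn.* Consider a method with queries $x^1,\dots,x^{n-1}$ and output $x^n=\hat x$. For $1\le t\le n+1$, write $t-1=i_tm+l_t$ with $0\le l_t<m$, and put $J_t=2i_tm+l_t$.

We simulate the method using the list of Lemma 2.2. Before stage $t$, the sequence starting at $v_0$ has reached $v_{J_t}$. At stage $t\le n$ we do the following.

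1. Perform operation (a) so that $x^t$ lies in the span of the list.
2. Append the images not yet appended of all members present at that moment.
3. Continue the sequence $v_j$ up to $v_{J_{t+1}}$.
4. Answer with the formula for $Mx^t$, keeping only the terms $i<i_t$ of $G$.

The answer is determined by $x^t$ and the list, so Lemma 2.2 applies. It gives

$$|\langle v_j,x^t\rangle|\le o(1)\|x^t\|\quad(J_t<j\le2n),\qquad|\langle v_0,U\hat x\rangle|\le o(1)\|\hat x\|.\tag{4.3}$$

The second estimate holds because $U\hat x$ lies in the span of the members appended by (b).

For $i\ge i_t$, all indices occurring in $f_i'$ exceed $J_t$. Since $\Pi(x^t)$ is a multiple of $x^t$ of norm at most $B$, we get $\langle f_i',\Pi(x^t)\rangle=o(1)$. Hence, with probability tending to one, all omitted terms vanish and the simulated run is the true run.

*The residual is large.* Suppose that $\mathcal G$ holds and that $\|M\hat x\|\le1/(400\sqrt m)$. Then $(1-r)\|\hat x\|\le2+\sqrt n$, so $\|\hat x\|\le B$.

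Put $\xi_j=\langle v_j,\hat x\rangle$, and let $\varphi_i$ be the coefficient of $f_i$ in $G(\hat x)$. Set $h_j=\varphi_i/m$ if $v_j$ occurs in $f_i$, and $h_j=0$ for the other indices. Define $e_0,\dots,e_{2n}$ by

$$\xi_0=1+e_0,\qquad\xi_j=r\xi_{j-1}+h_j+e_j.$$

By Lemma 2.2 and (4.3), $e_j=\langle v_j,M\hat x\rangle+o(1)$. Outside an event of vanishing probability, it follows that $\|e\|\le1/(100\sqrt m)$. The sum of $|e_j|$ over any $2m$ indices is then less than $0.02$.

We show by induction that $\xi_{2im}\ge1/2$ for $0\le i\le T$. Initially $\xi_0\ge0.99$. If $\xi_{2im}\ge0.6$, then

$$\xi_{2(i+1)m}\ge0.98\cdot0.6-0.02>1/2.$$

If $\xi_{2im}\in[0.5,0.6]$, then the next $2m$ values lie in $[0.47,0.72]$. Hence $\langle f_i,\hat x\rangle\le0.8$ and $\langle f_i',\Pi(\hat x)\rangle\ge0.47/\sqrt2>0.2$. Thus $\varphi_i=0.1$, and

$$\xi_{2(i+1)m}\ge0.98(0.5+0.1)-0.02>1/2.$$

Consequently $\xi_{2n}\ge1/2$. But $J_n<2n$, so (4.3) gives $\xi_{2n}=o(1)$. The probability that $\|M\hat x\|\le1/(400\sqrt m)$ therefore tends to zero.

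By Fubini's theorem, for large $d$ there is a fixed $U\in\mathcal G$ for which $\|M\hat x\|>1/(K\sqrt m)$ with probability at least $1/2$ over the seed. If $T=1$, only the first case of the induction occurs. We may then omit $G$, so that $M$ is affine.

*Proof of Theorem 4.1.* Put $Q=LR/(K^3\varepsilon)$, which is at least one for small $c$, and write $\delta=\delta(\varepsilon)$. After the scaling (4.1), Example 4.3 satisfies (C1) and (C2) whenever $mn\le Q^2$.

Suppose first that $\delta<\infty$ and $m:=\lceil L\delta/\varepsilon\rceil\le Q$. Then $L/m\le\varepsilon/\delta=\omega(\delta)$ and $\sigma\sqrt m\ge\delta$. By (4.2) and concavity, the scaled derivative has modulus at most

$$\omega(\delta)\min\{1,t/\delta\}\le\omega(t),$$

so (C3) holds. Take $n=m\lfloor Q^2/m^2\rfloor$. Since $m\le3L\delta/\varepsilon$,

$$n\ge\frac{Q^2}{2m}\ge\frac{LR^2}{6K^6\varepsilon\delta}.$$

In this case $\delta\le R$, so this is the required bound.

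Otherwise $\delta\ge R/(3K^3)$. The affine example with $m=n=\lfloor Q\rfloor\ge Q/2$ then gives the required bound. □

In the remaining examples we set $\xi_0=1$. In Examples 4.4 and 4.5, $N=Tm$ with $T\ge2$, and $X_i=\xi_{im}$. The variable $\xi\in\mathbb R^N$ has squared norm $\sum_jg_j\xi_j^2$, where $g_j=m$ if $m$ divides $j$ and $g_j=1$ otherwise.

**Example 4.4 (a quadratic operator).** Give $\eta\in\mathbb R^T$ the squared norm $m\sum_i\eta_i^2$. Define $M(\xi,\eta)$ by

$$g_jM_{\xi_j}=\begin{cases}\xi_j-\xi_{j-1}-\eta_iX_i,&j=im,\\ \xi_j-\xi_{j-1},&m\nmid j,\end{cases}\qquad mM_{\eta_i}=\eta_i-X_i(1-X_i).$$

Let $p=(\mathbf 1,0)$, so that $\|p\|^2\le2N$. For $x=(\xi,\eta)$ the cubic terms cancel, and

$$\langle Mx,x-p\rangle=\sum_j(\xi_j-\xi_{j-1})(\xi_j-1)+\sum_i\eta_i^2\ge0.$$

The nonlinear terms involve only coordinates of weight $m$. Passing to orthonormal coordinates gives $\|M'(0)\|\le K$ and $\|M''\|\le Km^{-3/2}$. Lemma 2.1 applies with $E_k$ spanned by the $\xi_j$ with $j\le k$ and the $\eta_i$ with $im\le k$.

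Suppose that $\|Mx\|\le0.01/\sqrt m$. The Cauchy–Schwarz inequality gives

$$|X_i-X_{i-1}-\eta_iX_i|\le0.02,\qquad|\eta_i-X_i(1-X_i)|\le0.01.$$

Hence $h(X_i)\ge X_{i-1}-0.02$, where $h(s)=s-s^2+s^3+0.01|s|$. The function $h$ is increasing and $h(1/2)=0.38$. Starting from $X_0=1$, we obtain $X_i\ge1/2$ for all $i$. Therefore $\|Mx\|>0.01/\sqrt m$ on $E_{N-1}$.

**Example 4.5 (a saddle operator).** Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes at $0$ and on $[1,\infty)$, and equals one on $(-\infty,-0.1]\cup[0.1,0.9]$. For $\eta\in\mathbb R^N$ with the usual norm, let

$$f(\xi,\eta)=\sum_{j=1}^N\eta_j(\xi_j-\xi_{j-1})-\frac{\|\eta\|^2}{2m}-\sum_{i=1}^T\int_0^{X_i}\psi(s)\,ds.$$

With $\eta_{N+1}=0$, its saddle operator is

$$g_jM_{\xi_j}=\eta_j-\eta_{j+1}-\mathbf 1_{\{m\mid j\}}\psi(\xi_j),\qquad M_{\eta_j}=\xi_{j-1}-\xi_j+\eta_j/m.$$

For $p=(\mathbf 1,0)$ we have

$$\langle Mx,x-p\rangle=\frac{\|\eta\|^2}{m}+\sum_i\psi(X_i)(1-X_i)\ge0.$$

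As before, $\|p\|^2\le2N$ and $\|M''\|\le Km^{-3/2}$. This time $M$ is globally $K$-Lipschitz. Lemma 2.1 applies with $E_k$ spanned by $\xi_j,\eta_j$ for $j\le k$.

Suppose that $x\in E_{N-m-1}$, so that $X_{T-1}=X_T=0$, and that $\|Mx\|\le0.01/\sqrt m$. Let $\bar\eta_i$ be the mean of $\eta_j$ over $(i-1)m<j\le im$. For $1\le i<T$, the Cauchy–Schwarz inequality shows that each of the five quantities

$$X_i-X_{i-1}-\bar\eta_i,\quad X_{i+1}-X_i-\bar\eta_{i+1},\quad\bar\eta_i-\eta_{im},\quad\bar\eta_{i+1}-\eta_{im+1},\quad\eta_{im}-\eta_{im+1}-\psi(X_i)$$

has absolute value at most $0.01$. Consequently

$$X_{i+1}-2X_i+X_{i-1}\le0.05-\psi(X_i).\tag{4.4}$$

A minimum of the $X_i$ below $-0.1$ would be attained at an interior index and contradict (4.4). So every $X_i\ge-0.1$.

Let $l\le T-2$ be the last index with $X_l>0.1$. Applying (4.4) at $l+1$ gives $X_l\le0.35$. Thus $l\ge1$ and $\psi(X_l)=1$. Applying (4.4) at $l$ gives $X_{l-1}\le-0.15$, a contradiction. Therefore $\|Mx\|>0.01/\sqrt m$ on $E_{N-m-1}$.

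**Example 4.6 (an affine operator with constraints).** Let $N\ge1$, $\rho_0=m^{3/2}$ and $r_0=\max\{\sqrt N,\rho_0\}$. On $\mathbb R^N\times\mathbb R^N$ with the usual norm, and with $\eta_{N+1}=0$, define

$$\mathcal C=[0,1]^N\times\{\|\eta\|\le2r_0\},\qquad M_{\xi_j}=\eta_j-\eta_{j+1}-\xi_{j-1},\qquad M_{\eta_j}=\xi_{j-1}-\xi_j+\eta_j/m^2.$$

This operator is $4$-Lipschitz, and Lemma 2.1 applies with the spaces $E_k$ of Example 4.5.

For $x=(\xi,\eta)\in\mathcal C$ and $\chi\in[0,1]^N$, the point $x^\chi=(\xi_j+\chi_j(1-\xi_j),(1-\chi_j)\eta_j)_j$ belongs to $\mathcal C$. Summation by parts gives

$$\langle Mx,x-x^\chi\rangle=\mathcal E+\sum_{j=2}^N(\chi_{j-1}-\chi_j)(1-\xi_{j-1})\eta_j,\qquad\mathcal E:=\sum_j\chi_j\Big(\xi_{j-1}(1-\xi_j)+\frac{\eta_j^2}{m^2}\Big).\tag{4.5}$$

Taking $\chi=\mathbf 1$ shows that $p=(\mathbf 1,0)$ is a Minty solution. We claim that

$$\Gamma:=\operatorname{res}_{\rho_0}(x)>\frac1{3000\sqrt m}\qquad\text{whenever }\xi_N=0.\tag{4.6}$$

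If $\|\eta\|\ge r_0$, then (2.2) with $z=p$ gives $\Gamma\ge\|\eta\|/(\sqrt2m^2)\ge1/\sqrt{2m}$. Otherwise $\eta$ can move a distance $\rho_0$ in any direction, so $\|M_\eta\|\le\Gamma$. We may assume that $\Gamma\le1/(6\sqrt m)$.

Let $l$ be the last index with $\xi_l\ge2/3$. Put $W=\{j:l<j\le\min\{l+m,N\}\}$ and choose

$$\chi_j=(1+\tau)^{-\operatorname{dist}(j,W)},\qquad\tau=\frac1{432m}.$$

If $\xi_j\ge1/3$ throughout $W$, then $|W|=m$ and $\mathcal E\ge m/9$. If not, summing $M_{\eta_j}$ from $l+1$ to an index of $W$ with $\xi_j<1/3$ gives

$$\frac13\le\sqrt m\,\Gamma+m^{-3/2}\Big(\sum_{j\in W}\eta_j^2\Big)^{1/2}.$$

In both cases $\mathcal E\ge m/36$.

We have $|\chi_{j-1}-\chi_j|\le\tau\chi_j$ and $\sum_j\chi_j\le3/\tau$. Hence the sum containing the differences $\chi_{j-1}-\chi_j$ in (4.5) has absolute value at most

$$\tau\sqrt{3/\tau}\;m\sqrt{\mathcal E}=\frac{\sqrt{m\mathcal E}}{12}\le\frac{\mathcal E}2.$$

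Also $\|x-x^\chi\|^2\le3/\tau+m^2\mathcal E$, so $\max\{\rho_0,\|x-x^\chi\|\}\le217m\sqrt{\mathcal E}$. Now (2.2) yields

$$\Gamma\ge\frac{\sqrt{\mathcal E}}{434m}\ge\frac1{2604\sqrt m},$$

which proves (4.6).

*Proof of Theorem 4.2.* For (i) and (ii), scale Examples 4.4 and 4.5 by (4.1), with

$$m=\Big\lceil\frac L{\sqrt{H\varepsilon}}\Big\rceil\le\frac{2L}{\sqrt{H\varepsilon}},\qquad T=\Big\lfloor\frac{HR^2}{8K^4\varepsilon}\Big\rfloor\ge2.$$

The scaled second derivative has norm at most $L^2/(K^2\varepsilon m^2)\le H$, and $\sigma\sqrt{2N}\le R$. By Lemma 2.1, fewer than $(T-1)m$ calls do not suffice. This number exceeds $cL\sqrt HR^2\varepsilon^{-3/2}$ for small $c$. In (ii) we embed the two factors separately, which preserves the saddle structure.

For (iii), scale Example 4.6 with $m=\lceil\sqrt{L\rho/\varepsilon}\rceil$ and $N=\lfloor R^2/\sigma^2\rfloor$. Then $\rho\le\sigma\rho_0\le4K^2\rho$ and

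$$\frac{R^2}{\sigma^2}\ge\frac{L^{3/2}R^2}{2K^4\rho^{1/2}\varepsilon^{3/2}}\ge1.$$

The scaled Minty solution has norm at most $R$, and the feasible set has diameter at most $5\sigma r_0\le20K^2R$. The conclusion follows from Lemma 2.1, (4.6) and $\operatorname{res}_\rho\ge\operatorname{res}_{\sigma\rho_0}$. □

**Remark 4.7.**

(1) For $\varepsilon\le cLR$, Theorem 4.1 matches the unconstrained bound of Theorem 3.4 in all parameters. Together with Theorem 4.2(iii), it matches the constrained bound for deterministic methods when $\varepsilon/L\le\rho\le R$. Algorithm 3.1 attains these orders with $\theta=0$ and $\beta=1$, apart from the additive cost of the halvings. Thus no inertial rule or step size rule improves its worst-case order on this class.

(2) The operator in Theorem 4.2(i) is Lipschitz only on bounded sets, but all its derivatives of order three or more vanish. Bounds on higher derivatives over bounded sets therefore cannot lower the exponent $3/2$ for deterministic methods.

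(3) One always has $\operatorname{res}_\rho(x)\le\operatorname{dist}(0,Mx+N_{\mathcal C}(x))$. By Theorem 4.2(iii) with $\rho=\varepsilon/L$, deterministic methods need $\Omega(L^2R^2\varepsilon^{-2})$ calls for the latter residual, even when $M$ is affine. So Theorem 3.4 cannot be strengthened to this residual on general feasible sets.

## 5. Conclusions

We determined the worst-case number of oracle calls for smooth Lipschitz variational inequalities with a Minty solution in infinite dimensions. With a Lipschitz derivative, the order is $\varepsilon^{-3/2}$ for the restricted gap at a fixed radius. It is attained by a strongly convergent SEGM that delays its shrinking projections and needs no smoothness constant.

The rate concerns the best reported average, which is identified by a computable certificate, rather than the last iterate. The upper bound applies to pseudomonotone problems. The lower bounds concern the larger Minty class and do not assert optimality on the pseudomonotone subclass.
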